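\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{algorithm}{{\itshape Algorithm}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Prob}{pr}

\title{A Short Proof of False Discovery Rate Control for
  Non-Restarting CUSUM Charts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A cumulative sum (CUSUM) chart yields a $p$-value when it is compared
  with a chart whose observations are all in control. Gandy and Lau
  showed that this $p$-value stays valid conditionally on a weaker,
  data-dependent hypothesis: that the stream has been in control since
  a visit of its chart to zero. This is the basis of their method for
  controlling the false discovery rate (FDR) across many streams. Their
  proof is an induction on stochastically ordered conditional
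  distributions. We prove the full theorem in a few lines. Given the
  time of its first zero since the last out-of-control observation, the
  chart continues like an in-control chart that was reset to zero at
  that time, and a reset can only lower a chart.
\end{abstract}

\section{Introduction}\label{sec:intro}
The cumulative sum (CUSUM) chart of \cite{page} adds up evidence that a
stream of observations has left its in-control state. To look for a
shift from $N(0,1)$ to $N(\Delta,1)$, $\Delta>0$, in independent
observations $X_1,X_2,\dots$, one computes
\begin{equation*}
  S_t=\max(S_{t-1}+X_t-\Delta/2,0),\quad S_0=0,
\end{equation*}
and signals when $S_t$ is large.

A machine can be repaired after a signal and its chart begun afresh. A
hospital keeps working, and its performance may worsen and recover
several times. For such settings \cite{GL} let the chart of each stream
run on after a signal. At each time they turn the charts into
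$p$-values and apply a procedure that controls the false discovery rate
(FDR). Their Theorem 1 shows that this remains legitimate when a signal
is counted as false whenever the stream has been in control since its
chart visited $0$, whatever happened before. The difficulty is that
this null hypothesis is an event defined through the chart, so
conditioning on it changes the distribution of the observations.

In this paper we give a simpler proof of that theorem. We split the
null hypothesis according to the \emph{first} visit to $0$ that makes
it true. Conditioning on the time of this visit does not affect the
later observations, and the earlier ones no longer matter because the
chart is at $0$. A single pathwise comparison then finishes the proof.

The only earlier proof we know of is that of \cite{GL}, with which we
compare ours in Section~\ref{sec:discussion}. We refer throughout to
their arXiv version and have not examined the proof in the journal
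version. The two devices we use are classical. One is decomposition at
a first entrance time. The other is monotonicity of a recursion in its
starting value, which is familiar from queueing theory \citep{loynes}
and was used for CUSUM charts by \citet[Lemma 1]{moustakides} and, with
an upper boundary, by \cite{LG}. The closest use we know of is by
\citet[Section 4.2]{BM}, who bound a renewed CUSUM process by the
original one in order to control familywise error rates for transient
changes. More recent work on multiple streams \citep{DR} allows
data-dependent reporting times, but counts a signal as false only if
the stream has not yet changed.

Our contribution is the observation that these two devices alone prove
the theorem. The charts, the algorithm and the results stated in
Sections~\ref{sec:CUSUM} and~\ref{sec:fdr} are those of \cite{GL}.

\section{Non-Restarting CUSUM Charts}\label{sec:CUSUM}
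Let $Z_1,Z_2,\dots$ be independent real random variables, and let $F_t$
be the distribution function of $Z_t$. A known distribution function
$F_t^*$ is given for each $t$. We call time $t$ in control when
$F_t=F_t^*$; at all other times $F_t$ is arbitrary. The chart is
\begin{equation}\label{eq:chart}
  S_t=\varphi\left[\min\left\{\max\left(S_{t-1}+Z_t,0\right),h\right\}\right],
  \quad S_0=0.
\end{equation}
Here $h\in(0,\infty]$ is an upper boundary and $\varphi$ is
non-decreasing and non-negative, for instance the identity or a
rounding to a grid in $[0,h]$. Non-negativity is tacit in \cite{GL},
and the theorem is false without it (Section~\ref{sec:discussion}).

We need only two properties of \eqref{eq:chart}. The chart is never
negative, and the right-hand side is non-decreasing in $S_{t-1}$. By
the second property, two charts that receive the same observations keep
their order at every step.

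\section{False Discovery Rate}\label{sec:fdr}
\subsection{The Benjamini--Hochberg Procedure}\label{sec:BH}
Suppose that $R$ of $N$ null hypotheses are rejected and that $V$ of
the rejected ones are true. The FDR is $E(Q)$, where $Q=V/\max(R,1)$.
Given a level $q^*\in(0,1)$ and ordered $p$-values
$p_{(1)}\leq\dots\leq p_{(N)}$, the procedure of \cite{BH} finds the
largest $k$ with $p_{(k)}\leq kq^*/N$ and rejects the hypotheses with
the $k$ smallest $p$-values. If there is no such $k$, it rejects none.

Assume that the $p$-values are independent, that a fixed set of $m_0$
null hypotheses is true, and that the $p$-value $p$ of each of these
satisfies $\Prob(p\leq x)\leq x$ for all $x\in[0,1]$. Then
\citep[Theorem 5.1]{BY}
\begin{equation}\label{eq:BH}
  E(Q)\leq q^*m_0/N.
\end{equation}
We use this result for Corollary~\ref{cor:fdr} only.

\subsection{Algorithm}\label{sec:algorithm}
Take $N$ independent streams as in Section~\ref{sec:CUSUM}, and mark
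the quantities belonging to stream $i$ with a subscript $i$. The
in-control distributions, $h$ and $\varphi$ may all depend on $i$. Let
$S^*_{i,t}$ be the chart \eqref{eq:chart} computed from independent
observations with distributions $F^*_{i,1},F^*_{i,2},\dots$.

\begin{algorithm}[Gandy and Lau; time $t$, level $q^*$]\label{algo}\
  \begin{enumerate}
  \item For each stream, find the tail function
    $\pi_{i,t}(s)=\Prob(S^*_{i,t}\geq s)$.
  \item Evaluate it at the observed chart to get
    $P_{i,t}=\pi_{i,t}(S_{i,t})$.
  \item Signal the streams that the Benjamini--Hochberg procedure at
    level $q^*$ rejects on the basis of $P_{1,t},\dots,P_{N,t}$.
  \end{enumerate}
\end{algorithm}

\subsection{Null Hypothesis: In Control Throughout}\label{sec:null1}
If stream $i$ is in control at all times up to $t$, then $S_{i,t}$ is
distributed as $S^*_{i,t}$. Its $p$-value is then valid by the textbook
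inequality
\begin{equation}\label{eq:pvalue}
  \Prob\{\pi_{i,t}(S^*_{i,t})\leq x\}\leq x\quad(0\leq x\leq 1).
\end{equation}
Indeed, the set $A=\{s:\pi_{i,t}(s)\leq x\}$, unless empty, is an
increasing union of half-lines $[s_n,\infty)$ with $s_n\in A$. Hence
$\Prob(S^*_{i,t}\in A)=\lim_n\pi_{i,t}(s_n)\leq x$.

\subsection{Null Hypothesis: In Control Since a Visit to 0}\label{sec:null2}
A signal for a stream that has recovered can also be regarded as false.
To express this, \cite{GL} take as null hypothesis the event
\begin{equation*}
  \widetilde H^0_{i,t}=\left\{\text{for some }\tau\in\{0,\dots,t\},\
    S_{i,\tau}=0\text{ and }F_{i,\nu}=F^*_{i,\nu}\text{ whenever }
    \tau<\nu\leq t\right\}.
\end{equation*}
As usual, we condition on an event only if it has positive probability.

\begin{thm}[Gandy and Lau]\label{thm:main}
  For every stream $i$, every $t\in\{0,1,2,\dots\}$ and every
  $x\in[0,1]$,
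  \begin{equation*}
    \Prob(P_{i,t}\leq x\mid\widetilde H^0_{i,t})\leq x.
  \end{equation*}
\end{thm}
\noindent The new proof is in Appendix 1. Control of the FDR follows by
conditioning on which hypotheses are true, as indicated by \cite{GL};
Appendix 2 spells this out.

\begin{cor}\label{cor:fdr}
  Count a signal for stream $i$ at time $t$ as false when
  $\widetilde H^0_{i,t}$ occurs, and let $m_0$ be the number of streams
  for which this event occurs. Then Algorithm~\ref{algo} satisfies
  $E(Q)\leq q^*E(m_0)/N\leq q^*$.
\end{cor}

In the simulations of \cite{GL}, the family $F=(F_{i,\nu})$ is itself
random, and given $F$ the observations are independent with these
distributions. This case is covered too. Theorem~\ref{thm:main} gives
$\Prob(P_{i,t}\leq x,\widetilde H^0_{i,t}\mid F)\leq
x\Prob(\widetilde H^0_{i,t}\mid F)$, and both this inequality and that
of Corollary~\ref{cor:fdr} can be averaged over $F$.

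\section{Discussion}\label{sec:discussion}
We omit the subscript $i$ in this section. The original proof shows by
induction on $t$ that $S_t$, given $\widetilde H^0_t$, is
stochastically smaller than $S^*_t$. It treats in-control and
out-of-control times separately. At an in-control time it carries the
ordering through \eqref{eq:chart} with two closure theorems for
stochastic orders \citep{MS}. It must then change the conditioning
event from $\widetilde H^0_{t-1}$ to $\widetilde H^0_t$, which it does
by an inclusion--exclusion calculation with two conditional
distribution functions.\footnote{That calculation needs a small repair.
  In its notation, $G(x)-G(0)\geq J(x)-J(0)$ is inferred from
  $G(x)-G(0)=\alpha\{J(x)-J(0)\}$ and $\alpha\leq 1$, which for
  $x\geq0$ give the reverse inequality. The intended conclusion
  $G\geq J$ is correct, because $1-G(x)=\alpha\{1-J(x)\}$ for
  $x\geq 0$.} The proof in Appendix 1 keeps $t$ fixed and conditions
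once. It has no induction on conditional distributions, no case
distinction and no calculation, and it quotes no theorem.

Although $\widetilde H^0_t$ is naturally described through the last
visit to $0$, conditioning on the time of that visit would not work: it
forces the later observations to keep the chart positive. For example,
let $t=h=1$ and $\varphi(y)=y$, and let $F_1=F_1^*$ be uniform on
$\{0,1\}$. Given that the last zero is at time $0$, the $p$-value
equals $1/2$ with probability one, so the bound fails at $x=1/2$.

The same example shows why $\varphi$ is taken to be non-negative. Keep
$t$, $h$ and $F_1^*$, but let $\varphi(y)=y-1$ and let $Z_1=1$ with
probability one. Then $S_1=0$, so $\widetilde H^0_1$ is certain, and
yet the $p$-value is always $\Prob(S_1^*\geq 0)=1/2$.

Finally, the proof applies unchanged to any non-negative chart
$S_t=g_t(S_{t-1},Z_t)$, $S_0=0$, with $g_t$ measurable and
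non-decreasing in its first argument. It also allows $S^*_0$ to be any
non-negative random variable. In particular, if the in-control chart
has a stationary distribution, then $p$-values computed from that
distribution satisfy Theorem~\ref{thm:main} at every $t$.

\appendix
\section*{Appendix 1}
\subsection*{Proof of Theorem~\ref{thm:main}}
Fix $i$ and $t$, omit the subscript $i$, and write $\pi=\pi_{i,t}$. Let
$\sigma$ be the last out-of-control time in $\{1,\dots,t\}$, or $0$ if
there is none, and put
\begin{equation*}
  T=\inf\{\nu\geq\sigma:S_\nu=0\}.
\end{equation*}
Then $\widetilde H^0_t$ is the disjoint union of the events
$\{T=\tau\}$, $\sigma\leq\tau\leq t$. It is therefore enough to prove
the bound conditionally on each of these that has positive probability.

Fix such a $\tau$, and let $S'$ be the in-control chart $S^*$ reset at
time $\tau$: it has $S'_\tau=0$ and afterwards receives the same
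observations as $S^*$. Since $S'_\tau=0\leq S^*_\tau$ and
\eqref{eq:chart} preserves order, $S'_t\leq S^*_t$.

The event $\{T=\tau\}$ is determined by $Z_1,\dots,Z_\tau$. Given this
event, $S_\tau=0$, while $Z_{\tau+1},\dots,Z_t$ are still independent
and, as $\tau\geq\sigma$, have their in-control distributions. So the
conditional distribution of $S_t$ is the distribution of $S'_t$. Since
$\pi$ is non-increasing,
\begin{equation*}
  \Prob\{\pi(S_t)\leq x\mid T=\tau\}
  =\Prob\{\pi(S'_t)\leq x\}
  \leq\Prob\{\pi(S^*_t)\leq x\}\leq x,
\end{equation*}
where the last step is \eqref{eq:pvalue}.\hfill$\square$

\section*{Appendix 2}
\subsection*{Proof of Corollary~\ref{cor:fdr}}
Let $I$ be the set of streams $i$ for which $\widetilde H^0_{i,t}$
occurs, and let $B$ be a set with $\Prob(I=B)>0$. The event $\{I=B\}$
is an intersection of $N$ events, the $i$th of which depends on stream
$i$ alone. Given $I=B$, the streams are therefore still independent,
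and each stream $i\in B$ has its distribution conditional on
$\widetilde H^0_{i,t}$. By Theorem~\ref{thm:main} we may apply
\eqref{eq:BH} conditionally, which gives $E(Q\mid I=B)\leq q^*|B|/N$.
Now average over $B$.\hfill$\square$

\end{document}
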